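# The Approximation Rate of a Single Matrix Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well an $n\times n$ matrix exponential layer (M-layer) approximates functions of Hölder smoothness $r$ in a fixed number $d$ of variables, when its weights and activations are arbitrary real numbers of magnitude at most $2^b$. For $b\ge n^5$, worst-case error $O(n^{-2r/d})$ is attainable by fitting only the readout. For every $b\ge1$, the worst-case error is at least a constant times $(n^2\log n\,\log(nb))^{-r/d}$, even in $L^1$. The lower bound holds although, for large $b$, a $2\times2$ layer can memorize all labelings of a large grid. In one variable, the optimal rate requires non-nilpotent matrices.

## 1 Introduction

Fischbacher et al. [FCP+20] introduced the M-layer, a model whose only nonlinearity is the exponential of a matrix that depends affinely on the input. They proved universal approximation by encoding polynomials in nilpotent matrices, and asked how much smaller the matrices could be. They also observed that non-nilpotent matrices produce periodic features.

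Periodicity makes it hard to say how far their approximation theorem can be improved. A layer has $O(n^2)$ parameters, which suggests a best rate of $n^{-2r/d}$ for smoothness $r$. Such counts can fail badly, because one real weight can store many bits and a periodic function can read them. Deep ReLU networks with $W$ weights attain $W^{-2r/d}$ instead of $W^{-r/d}$, and adding a periodic activation gives $\exp(-c\sqrt W)$ [YZ20]. An M-layer seems to have the same ingredients: it takes sines of its eigenvalues, and these are complicated algebraic functions of the input.

We show that this mechanism works on finite sets, but gains at most logarithmic factors on the cube when weights and activations are bounded by $2^{\mathrm{poly}(n)}$. We assume no limit on precision. More generally, the optimal exponent is exactly $2r/d$ for every magnitude bound $2^b$ with $n^5\le b\le 2^{n^{o(1)}}$. We do not settle the case of completely unbounded weights.

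## 2 Related Work

The approximation theorem of [FCP+20] gives no rate, and we know of no published lower bound on M-layer approximation rates. Gai and Zhang [GZ24] study exact fitting by stacked matrix exponentials. For $d\ge2$, Boralevi et al. [BDD+17] represent all polynomials of degree $k$ by determinants of size $\Theta(k^{d/2})$. Our construction for even $d$ adapts their product construction. For odd $d$ we use a cycle, which also covers $d=1$.

The usual lower-bound methods do not give the right exponent here.

- Width bounds [DHM89] require the weights to depend continuously on the target.
- VC-dimension arguments [Yar17] are obstructed by Proposition 3 below.
- Pfaffian bounds [KM97] deteriorate with the range of the arguments of the sine.
- Covering arguments lose a power of $b$. Already the $2\times2$ layers $\sin(2\pi kx_1)$ form an $L^1$-separated set of $\Omega(2^b)$ functions.

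The closest phenomenon appears in Yarotsky [Yar23]. For a non-polynomial analytic $\psi$, the fixed-size family $c\sin(\omega\psi(ax)+h)$ approximates arbitrary data on finite sets, but is not dense in $C[0,1]$. Proposition 3 is a quantitative variant of the first statement. Our main theorem is a nearly sharp counterpart of the second, for M-layers of growing size.

Besides Warren's counting method [War68], the proof borrows three ideas. We multiply by low-degree polynomials to bound a dimension, as in the method of shifted partial derivatives [Kay12]. We pass from Jacobians to covering numbers, as in [YC04]. We also use a halving argument, as in [Lit88].

## 3 Architecture

### 3.1 M-Layer Definition

Fix $d\ge1$ and let $Q=[0,1]^d$. After contracting its input embedding, a scalar M-layer of size $n$ is
$$g(x)=v+\operatorname{tr}\big(S\exp M(x)\big),\qquad M(x)=B+\sum_{k=1}^d x_kT_k,$$
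with $v\in\mathbb R$ and real $n\times n$ matrices $S,B,T_k$. We call $M$ the *pencil* and $S$ the *readout*.

Let $\mathcal M(n,b)$ be the set of layers for which $S$, $B$, every $T_k$, and $\exp M(x)$ for every $x\in Q$ have operator norm at most $2^b$. Let $\mathcal F_r$ be the unit ball of the Hölder space $C^{k,\alpha}(Q)$, where $r=k+\alpha$ and $0<\alpha\le1$. Put
$$E_p(n,b)=\sup_{f\in\mathcal F_r}\ \inf_{g\in\mathcal M(n,b)}\|f-g\|_{L^p(Q)}.$$

### 3.2 Feature Crosses from Cycles

Read $M$ as a weighted directed graph. Then $\exp(M)_{uv}$ sums the weights of all walks from $u$ to $v$, each divided by the factorial of its length. A cycle lets one set of vertices produce many powers of the input. For example,
$$M=\begin{pmatrix}0&x&1\\ \varepsilon x&0&0\\0&0&0\end{pmatrix}$$
gives
$$\exp(M)_{00}=1+\tfrac{\varepsilon x^2}{2}+O(\varepsilon^2),\qquad \exp(M)_{02}=1+\tfrac{\varepsilon x^2}{6}+O(\varepsilon^2).$$
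The extra edge changes the factorials, so the readout can separate walks by their number of turns. With a cycle and two paths, size $3m-2$ suffices to approximate every univariate polynomial of degree below $m^2$ arbitrarily well. A nilpotent layer of that size has degree at most $3m-3$.

## 4 Results

### 4.1 Approximating Smooth Functions

**Theorem 1 (Approximation rate).** There are positive constants $c,C,n_0$, depending only on $d$ and $r$, such that:

**(a)** For all $n\ge2$ and $b\ge1$,
$$E_1(n,b)\ge c\,\big(n^2\log n\,\log(nb)\big)^{-r/d}.$$

**(b)** For $n\ge n_0$ and $b\ge n^5$,
$$E_\infty(n,b)\le C\,n^{-2r/d}.$$
The pencil can be chosen independently of the target function.

For polynomially bounded $b\ge n^5$, the error in every $L^p$ therefore lies between constant multiples of $(n\log n)^{-2r/d}$ and $n^{-2r/d}$. In this regime, training the pencil gains at most a logarithmic factor in the worst case.

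For $d=1$, a nilpotent layer has fewer than $n$ sign changes. Its worst-case uniform error is thus $\Omega(n^{-r})$, as $n+1$ alternating bumps show. Non-nilpotent matrices square this rate.

### 4.2 Memorizing Cubes and Points

The lower bound follows from a limit on robust memorization.

**Theorem 2 (Capacity on cubes).** Let $n\ge2$, $b\ge1$, $\gamma>0$ and $c_1=2^{-d}/160$. Let $Q_1,\dots,Q_N\subset Q$ be axis-parallel cubes of side $h$. Suppose that for every $\sigma\in\{\pm1\}^N$ some $g_\sigma\in\mathcal M(n,b)$ satisfies
$$\frac1N\sum_{i=1}^N\frac1{|Q_i|}\int_{Q_i}(\gamma-\sigma_i g_\sigma)_+\ \le\ c_1\gamma. \tag{1}$$
Then, for a constant $C$ depending only on $d$,
$$N\le C\,n^2\log n\,\log q,\qquad q=\max(n,b,N,1/h,1/\gamma).$$

In particular, the theorem applies if every labeling is achieved with margin $\gamma$ throughout the cubes. It fails if the cubes are replaced by their centres.

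**Proposition 3 (Capacity on points).** Divide $Q$ into $N=m^d$ equal cells, with $N$ sufficiently large. Every labeling of the cell centres is achieved with margin $1/2$ by a layer in $\mathcal M(2,N^3)$.

### 4.3 Why Periodicity Does Not Help

Locally, a layer is a sum of terms $A_j(x)e^{\lambda_j(x)}$ over its eigenvalues. Terms whose eigenvalues vary quickly average to almost zero. To store extra information, a layer therefore needs eigenvalues that are nearly constant on each cube but differ greatly between cubes.

The main step (Lemma 7) shows that such eigenvalues have few degrees of freedom. At most $2n+dn^2/(s+1)$ of them can be moved independently while staying flat to order $s$. The reason is that commutators do not change eigenvalues to first order. Summing this bound over $s$ produces the factor $n^2\log n$.

## 5 Conclusion

For weights and activations bounded by $2^b$, with $n^5\le b\le2^{n^{o(1)}}$, the optimal approximation exponent of the M-layer is $2r/d$. Any polynomial improvement would require numbers of magnitude $\exp(\exp(n^{\Omega(1)}))$.

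We do not know whether the logarithms or the magnitude restriction can be removed from the lower bound. Our upper bound uses very large readout weights, and we make no claim about its numerical stability.

## A Appendix

### A.1 Proof of Theorem 1(b)

Let $m$ be the largest integer with $3m^d\le n$, and put $e=\lfloor d/2\rfloor$. Split the variables into $x,y\in[0,1]^e$ and, if $d$ is odd, one more variable $z$. By Jackson's theorem, each $f\in\mathcal F_r$ is within $O(m^{-2r})$ of a polynomial of degree below $m^2$ in each variable. This polynomial is bounded on $Q$, so its coefficients have absolute sum $2^{O(m^2)}$. It suffices to approximate its monomials accurately.

Take two trees with vertex set $\{0,\dots,m^2-1\}^e$ and identify their roots $0$. In the first, each $\alpha\ne0$ has an edge of weight $x_k$ to $\alpha-e_k$, where $k$ is its first nonzero coordinate. The second is built in the same way from $y$, with its edges reversed. The entry of $\exp M$ from $\alpha$ in the first tree to $\beta$ in the second is $x^\alpha y^\beta/(|\alpha|+|\beta|)!$. This settles even $d$.

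For odd $d$, add:

- a path of $m-1$ edges of weight $z$ into each vertex $\alpha$ of the first tree;
- a path of $m-1$ edges of weight $1$ out of each vertex $\beta$ of the second tree;
- a cycle of length $m$ through the root, with weights $z,\dots,z,\varepsilon z$.

There are at most $3m^d$ vertices. For $0\le a,j<m$, the entry from the vertex $a$ steps before $\alpha$ to the vertex $j$ steps after $\beta$ is
$$F_j=x^\alpha y^\beta z^a\sum_{l\ge0}\frac{(\varepsilon z^m)^l}{(t+j+lm)!},\qquad t=|\alpha|+|\beta|+a.$$

The matrix $H=\big(1/(t+j+lm)!\big)_{0\le j,l<m}$ is invertible. Indeed, multiplying column $l$ by $(t+m-1+lm)!$ turns row $j$ into the values at $lm$ of a monic polynomial of degree $m-1-j$. Since $((d+2)m^2)!\,H$ is an integer matrix, Cramer's rule bounds the entries of $H^{-1}$ by a number $H_*=2^{O(m^3\log m)}$. For $l<m$ and $\varepsilon\le1$, we have on $Q$
$$\Big|\varepsilon^{-l}\sum_j(H^{-1})_{lj}F_j-x^\alpha y^\beta z^{a+lm}\Big|\le2mH_*\varepsilon.$$

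A choice $\varepsilon=2^{-O(m^3\log m)}$, independent of $f$, makes the total error $O(m^{-2r})=O(n^{-2r/d})$. The readout entries are at most $2^{O(m^4\log m)}$. The pencil has entries in $[0,1]$, so $\|\exp M\|\le\exp(n)$. After padding with zeros, the layer lies in $\mathcal M(n,n^5)$ for large $n$. ∎

### A.2 Proof of Proposition 3

Let $\ell(x)=1+\sum_km^{k-1}(mx_k-\frac12)$. It takes the values $1,\dots,N$ at the centres, and $|\ell|\le3N$ on $Q$. Put $\varepsilon=N^{-2N}$ and
$$M(x)=\omega\begin{pmatrix}0&1\\-1-\varepsilon\ell(x)&0\end{pmatrix}.$$
Then $\|\exp M\|\le2$. At the $j$-th centre, $\exp(M)_{00}=\cos(\omega\alpha_j)$ with $\alpha_j=\sqrt{1+\varepsilon j}$.

Let $k\in\mathbb Z^N$ be nonzero with $|k_j|\le N^2$, and expand
$$\sum_jk_j\alpha_j=\sum_{\nu\ge0}\binom{1/2}{\nu}\varepsilon^\nu\sum_jk_jj^\nu.$$
By Vandermonde's determinant, the first nonzero term has $\nu<N$. Its modulus is at least $(\varepsilon/4)^\nu$, while the later terms total at most $2N^3(\varepsilon N)^{\nu+1}$. For large $N$, it follows that $|\sum_jk_j\alpha_j|\ge\delta:=\frac12(\varepsilon/4)^N$.

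Now consider
$$w(\omega)=\prod_j\Big(\frac{1+\sigma_j\cos\omega\alpha_j}{2}\Big)^{N^2}.$$
Its Fourier coefficients have absolute sum at most $1$. Its constant term is at least $(2N^2+1)^{-N}$, and its other frequencies have modulus at least $\delta$. For $T=2^{N^3-1}$, its mean over $[0,T]$ is therefore at least
$$(2N^2+1)^{-N}-2/(T\delta)>(3/4)^{N^2}.$$
At some $\omega\le T$, every base in the product exceeds $3/4$. There $\sigma_j\cos\omega\alpha_j>1/2$ for all $j$. ∎

### A.3 Proof of Theorem 2

Implicit constants depend only on $d$. We may increase $q$ to an integer exceeding a suitable constant. We use four published results.

- **Sign patterns** [War68, PR93]. Any $s\ge1$ real polynomials of degree at most $D\ge1$ in $P$ variables take at most $O(sD)^P$ sign vectors in $\{-1,0,1\}^s$.
- **Remez inequality** [BG73]. If $f$ has degree at most $n$ and $E\subset Q$ has positive measure, then $\sup_Q|f|\le(4d/|E|)^n\sup_E|f|$. The complex-valued case follows by taking real parts of unimodular multiples.
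- **Lelong's inequality** [Chi89]. A complex variety of pure dimension $e$ has $2e$-volume at least $\pi^e/e!$ in a unit ball centred at any of its points.
- **Bézout's inequality** [Hei83]. The sum of the degrees of the irreducible components is submultiplicative under intersection of affine varieties. In particular, if $W$ is irreducible of dimension $P$, the closure of its image under a polynomial map of degree $D$ has degree at most $D^P\deg W$.

#### A.3.1 A small perturbation

Let $p(z,x)=\det(z-M(x))$, with roots $\lambda_j(x)$. Define
$$F_0=\prod_{j<j'}(\lambda_j-\lambda_{j'})^2,\qquad F_k=\prod_j(\partial_{x_k}p)(\lambda_j,x)\quad(1\le k\le d).$$
These are polynomials in $x$ of degree less than $n^2$.

On $Q$ we have $\operatorname{Re}\lambda_j\le b$ and $\|M\|\le(d+1)2^b$. Schur triangularization gives $\|e^{tM}\|\le2^{O(q^2)}$ for $0\le t\le1$. By Duhamel's formula, a perturbation of $M$ of norm at most $2^{-q^3}$ changes both $\exp M$ and $g$ by at most $2^{-q}$.

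Replace $B$ by $B+t\operatorname{diag}(1,\dots,n)$. Then $F_0(0)$ is a polynomial in $t$ of degree $n(n-1)$ with leading coefficient at least $1$. By Chebyshev's extremal property, some $t\in[0,2^{-q^3}/(2n)]$ gives $|F_0(0)|\ge2^{-q^{O(1)}}$.

A further arbitrarily small perturbation makes every $F_k$ nonzero. Indeed, identical vanishing is an algebraic condition, and it fails for $B=\operatorname{diag}(1,\dots,n)$ and $T_k=I$.

We may thus assume that every $g_\sigma$ satisfies
$$|F_0(0)|\ge2^{-q^{O(1)}},\qquad F_k\not\equiv0,\qquad \operatorname{Re}\lambda_j\le q\ \text{ on }Q.$$
Its weights are at most $2^{O(q)}$, and (1) holds with $2c_1$ in place of $c_1$.

#### A.3.2 Slow and fast eigenvalues

Let $Q_i'$ be the cube of side $h/2$ concentric with $Q_i$. Let $\mathbb D=\{\xi\in\mathbb C^d:\|\xi\|_\infty\le4\}$.

**Lemma 4.** There are an integer $K\ge q$, a number $\rho\le h/4$ and a probability density $\varphi$ on $[-1,1]^d$, all depending only on $q$ and $d$, with $K,1/\rho\le q^{O(1)}$, such that the following holds.

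Fix $\sigma$, choose $x^i$ uniformly in $Q_i'$, and write $x=x^i+\rho\xi$. With probability at least $1-1/(4N)$, the eigenvalues are distinct and holomorphic on $\mathbb D$, and
$$g_\sigma=v+\sum_jA_je^{\lambda_j},\qquad A_j=\operatorname{tr}(S\Pi_j),\qquad |A_j|,\ \|\Pi_j\|\le e^K,$$
where $\Pi_j$ is the spectral projection. Moreover, in terms of the *velocity* $\nu_j=\nabla_\xi\lambda_j(0)$:

1. If $\|\nu_j\|_\infty\le U$ and $U\ge1$, then $|\lambda_j(\xi)-\lambda_j(0)|\le8dU$ on $\mathbb D$.
2. If $|\lambda_j(0)-\lambda_{j'}(0)|\le2$, then $\|\nu_j-\nu_{j'}\|_\infty\le1$.
3. If $\|\nu_j\|_\infty>200K$, then $\big|\int\varphi A_je^{\lambda_j}\,d\xi\big|\le e^{-5K}$.

We call such a point $x^i$ *regular*. An eigenvalue is *slow* if $\|\nu_j\|_\infty\le200K$, and *fast* otherwise.

*Proof.* Put $t=q^{2d+7}$. For a univariate polynomial $F$ of degree below $n^2$, the inequality $|F'|>t|F|$ can hold only within distance $n^2/t$ of a root. Apply this along coordinate lines to all partial derivatives of $F_0,\dots,F_d$. Except with probability $O(q^{2d+5}/t)\le1/(4N)$, we obtain
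$$|\partial^\alpha F_k(x^i)|\le t^{|\alpha|}|F_k(x^i)|\quad\text{for all }\alpha,k.$$
Taylor's formula then gives
$$|F_k(x^i+\zeta)-F_k(x^i)|\le(e^{t\|\zeta\|_1}-1)\,|F_k(x^i)|.$$

Hence no $F_k$ vanishes on the polydisc of radius $R=1/(4dt)$ about $x^i$. Comparing with $F_0(0)$ shows that $|F_0|\ge2^{-q^{O(1)}}$ on this polydisc. The eigenvalues are therefore holomorphic there, their gaps are at least $2^{-q^{O(1)}}$, and each $\partial_{x_k}\lambda_j$ has no zeros.

Use $\Pi_j=\prod_{j'\ne j}(M-\lambda_{j'})/(\lambda_j-\lambda_{j'})$ and Cauchy's estimate. We find $K=q^{O(1)}$ such that, on the polydisc of radius $R/2$,
$$\|\Pi_j\|,\ |A_j|,\ |\partial_{x_k}\lambda_j|\le e^K,\qquad e^{-K}\le|\lambda_j-\lambda_{j'}|\le e^K\quad(j\ne j').$$

Set $\rho=R/(10^4K)$. Suppose that $u$ is holomorphic, zero-free and bounded by $e^K$ on this polydisc, and that $|u(\xi_*)|\ge e^{-K}$ for some $\xi_*\in\mathbb D$. Apply the Borel–Carathéodory inequality on complex lines through $\xi_*$. It gives $|\log(u/u(\xi_*))|\le256K\rho/R$ on $\mathbb D$, so
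$$|u(\xi)/u(\xi')-1|\le1/10\qquad(\xi,\xi'\in\mathbb D). \tag{2}$$

Taking $u=\partial_{x_k}\lambda_j$ shows that $|\partial_{\xi_k}\lambda_j|$ is either below $1$ throughout $\mathbb D$ or constant up to a factor $1.1$. This proves item 1. Taking $u=\lambda_j-\lambda_{j'}$ and using Cauchy's estimate proves item 2.

For item 3, put $L=10K$ and let $\varphi$ be proportional to $\prod_k(1-\xi_k^2)^L$. The normalizing constant of each factor is at most $L+1$. By (2), some $u=\partial_{\xi_k}\lambda_j$ satisfies $|u|\ge180K$ on $\mathbb D$.

Integrate by parts $L$ times in $\xi_k$. There are no boundary terms, and each step replaces the amplitude $\psi$ by $-(\psi/u)'$. Apply Cauchy's estimate on discs whose radii decrease from $2$ to $1$ in steps of $1/L$. The integral is at most
$$2\,(L/180K)^L\,(L+1)\,5^Le^K\,e^q\le e^{-5K}.\qquad∎$$

Choose the points $x^1,\dots,x^N$ independently, and put
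$$G_i=\int\varphi(\xi)\,g_\sigma(x^i+\rho\xi)\,d\xi.$$
By (1), the expected value of $\sum_i(\gamma-\sigma_iG_i)_+$ is at most $2^{d+1}c_1\gamma N$. Two applications of Markov's inequality show that, with probability at least $3/4$,
$$\sigma_iG_i\ge\gamma/2\quad\text{for at least }9N/10\text{ indices }i. \tag{3}$$
All $N$ points are regular with probability at least $3/4$.

Averaging over $\sigma$, we can **fix the sample points** and a set $\Sigma$ of at least $2^{N-1}$ labelings. For every $\sigma\in\Sigma$, all sample points are regular and (3) holds.

Put $\Omega=1600dK$. A slow eigenvalue stays within $\Omega$ of its central value on $\mathbb D$.

#### A.3.3 Locating the slow eigenvalues

**Lemma 5.** For each $\sigma\in\Sigma$ there are $n$ complex numbers such that every slow eigenvalue, at every sample point, is within $q^{O(n)}$ of one of them.

*Proof.* Let $\lambda$ be a slow eigenvalue at $x^i$. Write $p(\lambda+z,x)=\sum_kf_k(x)z^k$, where $\deg f_k\le n$ and $f_n=1$. On $x^i+\rho[-1,1]^d$, this polynomial has a root with $|z|\le\Omega$. Thus $|f_0|\le\sum_{k\ge1}\Omega^k|f_k|$ there. By the Remez inequality, for some $k\ge1$ with $f_k\not\equiv0$,
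$$\sup_Q|f_0|\le q^{O(n)}\Omega^k\sup_Q|f_k|.$$

The same inequality shows that $|f_k|\ge(8dnN)^{-n}\sup_Q|f_k|$ outside a set of measure at most $1/(2nN)$. There are at most $nN$ slow eigenvalues, so one point $x^*\in Q$ avoids all the exceptional sets. At this point,
$$f_k(x^*)\ne0,\qquad |f_0(x^*)|\le q^{O(n)}\Omega^k|f_k(x^*)|.$$

If all roots of $p(\lambda+z,x^*)$ have modulus at least $R'>0$, then $|f_k(x^*)/f_0(x^*)|\le\binom nkR'^{-k}$. It follows that $R'\le q^{O(n)}\Omega$. The eigenvalues of $M(x^*)$ are the required numbers. ∎

For each $\sigma\in\Sigma$, translate the unit square grid in $\mathbb C$ so that its lines are at distance at least $\delta=1/(2nN)$ from all eigenvalues at all sample points. Round the numbers in Lemma 5 to vertices $c_1,\dots,c_n$ of this grid.

Let $\square$ be the unit square with opposite corners $0$ and $1+\sqrt{-1}$. A *tag* is a triple $(i,l,\mu)$ with $i\le N$, $l\le n$ and $\mu$ a Gaussian integer. Assign to each slow eigenvalue $\lambda$ at $x^i$ one tag such that
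$$\lambda\in c_l+\mu+\square,\qquad|\lambda-c_l|\le Y,$$
where $Y=q^{O(n)}$ is a common bound with $Y\ge1$. Let $\Lambda(\sigma)$ be the resulting set of at most $nN$ tags.

#### A.3.4 Counting labelings with known tags

**Lemma 6.** If $\mathcal P$ is a set of $q^{O(1)}$ tags, then at most $2^{N/2}q^{O(n^2)}$ labelings $\sigma\in\Sigma$ satisfy $\Lambda(\sigma)\subset\mathcal P$.

*Proof.* We approximate each $G_i$ by a piecewise rational function of $O(n^2)$ real parameters. These are $v$, the entries of $S,B,T_k$, and the real and imaginary parts of $c_l$ and $e^{c_l}$. We treat $c_l$ and $e^{c_l}$ as independent variables.

For $(i,l,\mu)\in\mathcal P$, let $Z=c_l+\mu+\square$ and $\mathcal R(z,\xi)=(z-M(x^i+\rho\xi))^{-1}$. Let $\oint$ denote integration around $\partial Z$, divided by $2\pi\sqrt{-1}$. Consider
$$\oint\operatorname{tr}\mathcal R(z,0)\,dz,\qquad\oint\operatorname{tr}\big(\rho T_k\mathcal R(z,0)\big)\,dz,\qquad\oint e^z\,[\xi^\alpha]\operatorname{tr}\big(S\mathcal R(z,\xi)\big)\,dz. \tag{4}$$
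The first integral counts the eigenvalues in $Z$. The second sums the $k$-th components of their velocities. The third is the coefficient of $\xi^\alpha$ in
$$F_Z(\xi)=\sum_{\lambda_j(0)\in Z}A_j(\xi)e^{\lambda_j(\xi)}.$$

*Rational approximation.* Within $\delta/2$ of $\partial Z$, we have $\|\mathcal R(z,0)\|\le2ne^K/\delta$. The first two integrands are therefore bounded by $2^{q^{O(1)}}$. The same holds for the third when $|\alpha|\le q^{O(1)}$ and $Z$ contains an eigenvalue, since then $\operatorname{Re}z\le q+2$.

Cut $\partial Z$ into $O(1/\delta)$ segments of length at most $\delta/2$. On each, replace the integrand by its Taylor polynomial at the midpoint. Degree $q^{O(1)}$ gives any prescribed accuracy $2^{-q^{O(1)}}$.

Each midpoint is $c_l$ plus a constant, and its exponential is $e^{c_l}$ times a constant. The approximations to (4) are thus rational functions of degree $q^{O(1)}$ in the parameters. Their denominators are nonzero at the layers under consideration.

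*Selecting squares.* Approximate the first two integrals to accuracy $1/4$. Accept a tag if its approximate count has real part above $1/2$ and all its approximate velocity sums have modulus at most $300nK$. If several tags give the same $i$ and the same square, retain only the first.

By Lemma 4(2), every tag whose square contains a slow eigenvalue passes the test. Conversely, an accepted square is nonempty, and all its eigenvalues satisfy $\|\nu_j\|_\infty\le300nK+2$.

These decisions depend on the signs of $q^{O(1)}$ real polynomials of degree $q^{O(1)}$. They have $q^{O(n^2)}$ possible outcomes.

*Approximating the averages.* For an accepted square, Lemma 4(1) gives $|F_Z|\le2^{q^{O(1)}}$ on $\mathbb D$. Its Taylor polynomial of degree $q^{O(1)}$, with coefficients replaced by the approximations above, is therefore within $\gamma/(5n)$ of $F_Z$ on $[-1,1]^d$.

Integrate these polynomials against $\varphi$ and sum over the at most $n$ retained squares for $x^i$. Add $v$ and take the real part, obtaining $\widetilde G_i$. Since $\Lambda(\sigma)\subset\mathcal P$, every omitted eigenvalue is fast. Lemma 4(3) gives
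$$|\widetilde G_i-G_i|\le\gamma/5+ne^{-5K}<\gamma/2.$$

For each outcome of the selection, the $\widetilde G_i$ are fixed real rational functions of degree $q^{O(1)}$. Altogether they take $q^{O(n^2)}$ sign vectors. By (3), $\sigma$ is within Hamming distance $N/10$ of one of these vectors. Each such ball contains at most $2^{N/2}$ labelings. ∎

#### A.3.5 Flat eigenvalues have few degrees of freedom

Fix $J\le N$ and pairs $(i_a,l_a)$ for $1\le a\le J$, with repetitions allowed. Consider a complex pencil, numbers $c\in\mathbb C^n$, and simple eigenvalues $\lambda_a$ of $M(x^{i_a})$. Define $\Phi=(y,w)$ by
$$y_a=\lambda_a-c_{l_a},\qquad w_{a,\alpha}=[\xi^\alpha]\,\lambda_a(x^{i_a}+\rho\xi)\quad(1\le|\alpha|\le n),$$
where $\lambda_a(x)$ is the local eigenvalue branch. Choose $\tau_0=O(\log q)$ with
$$e^{\tau_0}>\max\big(q(n+1)^d,\ 1+1/\rho\big).$$

**Lemma 7.** Suppose that $M(x)$ has simple spectrum for some $x$. Let $0\le s\le n$ and $\tau\ge(s+1)\tau_0$. Suppose there are $\kappa$ first-order variations $(\dot M^j,\dot c^j)$ of the pencil and of $c$, and indices $a_1,\dots,a_\kappa$, such that
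$$\dot y^j_{a_{j'}}=\delta_{jj'},\qquad\|\dot w^j\|_\infty\le e^{-\tau}.$$
Then $\kappa\le2n+dn^2/(s+1)$.

*Proof.* First-order perturbation theory shows that $\dot y^j_a$ and $\dot w^j_{a,\alpha}$ are the Taylor coefficients, in the local coordinate $\xi$, of the germ
$$\phi^j_a(x)=\operatorname{tr}\big(\dot M^j(x)\Pi_a(x)\big)-\dot c^j_{l_a}.$$
Let $\mathbb C[x]_s$ denote the polynomials of degree at most $s$, and let $D_s=\binom{s+d}{d}$ be its dimension. Consider the linear map
$$\Psi(f_1,\dots,f_\kappa)=\Big(\sum_jf_j\phi^j_a\Big)_{a\le J},\qquad f_j\in\mathbb C[x]_s.$$

*The map is injective.* Let $\|\cdot\|_a$ be the sum of the moduli of the $\xi$-Taylor coefficients of order at most $s$ at $x^{i_a}$. This seminorm is submultiplicative, and is a norm on $\mathbb C[x]_s$. Translation gives $\|f\|_a\le(1+1/\rho)^s\|f\|_{a'}$ for $f\in\mathbb C[x]_s$. By hypothesis,
$$\|\phi^j_{a_{j'}}-\delta_{jj'}\|_{a_{j'}}\le(n+1)^de^{-\tau}.$$
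Suppose that $\Psi(f)=0$, and put $A=\max_j\|f_j\|_{a_j}$. The component of $\Psi(f)$ at a maximizing index gives
$$A\le\kappa\,(1+1/\rho)^s(n+1)^de^{-\tau}A.$$
The factor on the right is less than $1$, because $\kappa\le J\le q$. Thus $A=0$.

*Its image is small.* Every element of the image has the form
$$\big(\operatorname{tr}(X\Pi_a)-\eta_{l_a}\big)_a,\qquad X\in\mathbb C[x]_{s+1}^{n\times n},\quad\eta\in\mathbb C[x]_s^n.$$
Since $\Pi_a$ commutes with $M$, this expression is unchanged when we add to $X$ a commutator $[M,X']$ with $X'\in\mathbb C[x]_s^{n\times n}$.

The centralizer of $M$ over $\mathbb C(x)$ has dimension $n$, so its elements are determined by $n$ fixed matrix entries. Its polynomial elements of degree at most $s$ therefore span at most $nD_s$ dimensions over $\mathbb C$. The commutators above consequently span at least $(n^2-n)D_s$ dimensions. Hence
$$\kappa D_s\le n^2D_{s+1}-(n^2-n)D_s+nD_s.$$
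Divide by $D_s$ and use $D_{s+1}/D_s=1+d/(s+1)$. ∎

Call a list of tags *realizable* if all its members belong to a single set $\Lambda(\sigma)$ with $\sigma\in\Sigma$.

**Lemma 8.** For $J\le N$, there are at most $q^{5J}\exp\big(O(n^2\log n\log q)\big)$ realizable lists of length $J$.

*Proof.* Fix the pairs $(i_a,l_a)$ and the residues of the $\mu_a$ modulo $4$. There are at most $(16nN)^J$ choices.

*The variety.* In the variables $(B,T,c,\lambda,u)$, let $W$ be defined by
$$p(\lambda_a,x^{i_a})=0,\qquad u_a\,\partial_zp(\lambda_a,x^{i_a})=1\qquad(1\le a\le J).$$
Its projection to $(B,T,c)$ is a local biholomorphism. It is therefore smooth of dimension $P=(d+1)n^2+n$. The degrees of its components sum to at most $n^{2J}$.

Implicit differentiation expresses $\Phi$ as a polynomial map of degree $O(n^2)$ on $W$. Let $V$ range over the closures of the images of the components of $W$. These varieties have dimension at most $P$, and
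$$\sum_V\deg V\le n^{2J}q^{O(n^2)}. \tag{5}$$

Each realizable list gives a point of some $V$ with $\|y\|_\infty\le Y$ and $\|w\|_\infty\le\Omega$. By our choice of residues, different lists give points at distance at least $3$. We bound the number of these points by estimating the volume of
$$V_0=V\cap\{\|y\|_\infty\le2Y,\ \|w\|_\infty\le2\Omega\}.$$
A zero-dimensional $V$ contributes at most one point, so let $e=\dim V\ge1$. Let $m_0=q^{O(1)}$ be the total number of coordinates $(y,w)$.

*Its tangent spaces.* At a generic point of $V$, the tangent space is the image of $d\Phi$ at a pencil with generically simple spectrum. Let $\pi_I$ be the Plücker coordinates of an orthonormal basis of this space, indexed by sets $I$ of $e$ coordinates. Then $\sum_I|\pi_I|^2=1$. Also, $|\pi_I|^2$ is the real Jacobian of the projection of $V$ onto the coordinates in $I$.

Let $\kappa(I)$ count the $y$-coordinates in $I$, and define
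$$\psi(\tau)=\max_I\big(\log|\pi_I|-\tau\kappa(I)\big).$$
Suppose that $I$ attains this maximum. Take the tangent basis dual to the coordinates in $I$, and consider the $\kappa(I)$ vectors dual to $y$-coordinates.

Each $w$-coordinate of such a vector is either zero or $\pm\pi_{I'}/\pi_I$, where $\kappa(I')=\kappa(I)-1$. By maximality, its modulus is at most $e^{-\tau}$. Lemma 7 therefore gives
$$\kappa(I)\le2n+dn^2/(s+1)\qquad\text{if }\tau\ge(s+1)\tau_0,\quad 0\le s\le n.$$
We always have $\kappa(I)\le P$. Since $\psi$ is piecewise linear with slope $-\kappa(I)$,
$$\psi(0)-\psi(\log Y)\le\Theta:=\tau_0P+\tau_0\sum_{s=0}^{n-1}\Big(2n+\frac{dn^2}{s+1}\Big)+(d+2)n\log Y.$$
Here $\Theta=O(n^2\log n\log q)$. As $\max_I|\pi_I|^2\ge m_0^{-e}$, we conclude that almost everywhere on $V$,
$$1\le m_0^e\exp(2\Theta)\sum_IY^{-2\kappa(I)}|\pi_I|^2. \tag{6}$$

*Its volume.* A fibre of a coordinate projection contains at most $\deg V$ isolated points. By the area formula,
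$$\int_{V_0}|\pi_I|^2\le\deg V\,(4\pi Y^2)^{\kappa(I)}(4\pi\Omega^2)^{e-\kappa(I)}.$$
Integrating (6) cancels the powers of $Y$ and yields
$$\operatorname{vol}(V_0)\le\deg V\,(4\pi m_0^2\Omega^2)^e\exp(2\Theta).$$

The unit balls around our points are disjoint, and their intersections with $V$ lie in $V_0$. By Lelong's inequality, $V$ contains at most $\deg V\cdot q^{O(n^2)}\exp(2\Theta)$ of these points. Sum over $V$ using (5), and note that $16n^3N\le q^5$. ∎

#### A.3.6 Completing the count

For a realizable list $\mathcal L$, let $\Sigma(\mathcal L)$ consist of the labelings $\sigma\in\Sigma$ for which $\Lambda(\sigma)$ contains all members of $\mathcal L$. Call a tag *popular* for $\mathcal L$ if it belongs to $\Lambda(\sigma)$ for at least a $q^{-50}$ fraction of $\Sigma(\mathcal L)$. There are at most $nNq^{50}$ popular tags.

Given $\sigma\in\Sigma$, start with the empty list. As long as $\Lambda(\sigma)$ contains an unpopular tag, append that tag to the list. Each step keeps $\sigma$ in $\Sigma(\mathcal L)$ and shrinks this set by a factor of at least $q^{50}$. The process therefore stops after
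$$J\le N/(50\log_2q)$$
steps. At that point, all of $\Lambda(\sigma)$ is popular.

By Lemma 8, the number of possible final lists is at most $2^{N/10}\exp(O(n^2\log n\log q))$. By Lemma 6, each arises from at most $2^{N/2}q^{O(n^2)}$ labelings. Thus
$$2^{N-1}\le|\Sigma|\le2^{3N/5}\exp\big(O(n^2\log n\log q)\big),$$
which proves Theorem 2. ∎

### A.4 Optimality of the Construction: Proof of Theorem 1(a)

Divide $Q$ into $N=m^d$ equal cells, and let $Q_i$ be their concentric cubes of side $h=1/(2m)$. Rescaling a fixed smooth bump gives, for each $\sigma$, a function $f_\sigma\in\mathcal F_r$ equal to $\gamma\sigma_i$ on $Q_i$. Here $\gamma=c_0m^{-r}$, with $c_0>0$ depending only on $d$ and $r$.

For any $g$, the left side of (1) is at most $2^d\|g-f_\sigma\|_{L^1}$. If $E_1(n,b)<2^{-d}c_1\gamma$, Theorem 2 therefore gives $N\le Cn^2\log n\log q$.

Choose
$$m=\big\lceil(An^2\log n\log(nb))^{1/d}\big\rceil.$$
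Then $\log q=O_{d,r}(\log(nb)+\log A)$. For a sufficiently large constant $A=A(d,r)$, this contradicts the bound on $N$. Hence $E_1(n,b)\ge2^{-d}c_1c_0m^{-r}$, as claimed. ∎
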